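# How many negative eigenvalues rule out a Connection Point?

Claude

*Autonomous unpublished manuscript*

**Abstract** A point at which the Hessian of a $C^2$ function has two negative eigenvalues cannot connect two parts of a sublevel set, and this fact is used to prove that minimizers are unique. We study this test when the eigenvalue bound holds in the viscosity sense, uniformly near the point. Two eigenvalues still suffice if the gradient is Lipschitz. For $C^1$ functions in an even dimension $n$ the exact number required is $n/2+1$, the same as for continuous functions. For every $\alpha<1$, two eigenvalues are not enough for some $C^{1,\alpha}$ function, in a dimension which depends on $\alpha$.

## 1. Introduction

This article is about the limits of a method for proving that the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

has only one local minimizer. The method is due to Mascarenhas [11]. It looks at the sets $f_{<c}=\{x \text{ with } f(x)<c\}$ and at the points where their pieces touch:

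**Definition 1.1** *The point $x$ is a Connection Point of $f$ if $f_{<f(x)}$ is the union of disjoint open sets $A$ and $B$ with $x\in\overline A\cap\overline B$.* □

By theorems 1.1 and 1.2 in [11], a continuous function on $\mathbb R^n$ with bounded sublevel sets and strict local minimizers has a unique local minimizer if and only if it has no Connection Points. Lemma 2.3 in [11] makes this practical: if $f$ is $C^2$ and $\nabla^2f(x)$ has two negative eigenvalues then $x$ is not a Connection Point, whatever the other $n-2$ eigenvalues are.

The global half of this method needs only continuity, so it is natural to ask how much smoothness the local half needs. There is a standard way to count negative eigenvalues without second derivatives. We write $\lambda_1(X)\le\dots\le\lambda_n(X)$ for the eigenvalues of a symmetric matrix $X$, and $X[h]=h'Xh$.

**Definition 1.2** *The pair $(p,X)$ is a subjet of the continuous function $f$ at $x$, and $X$ is a lower Hessian, if*

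$$f(x+h)\ge f(x)+p'h+X[h]/2+o(\|h\|^2).$$

*We say that $f$ passes the $k$-test in the open set $U$, with constant $\mu>0$, if $\lambda_k(X)\le-\mu$ for all lower Hessians $X$ at points of $U$. It passes the $k$-test at $x$ if this holds for some $\mu$ and some $U\ni x$.* □

This is the inequality $\lambda_k(\nabla^2f)\le-\mu$ in the viscosity sense [2], [8]. A $C^2$ function passes the $k$-test at $x$ exactly when $\nabla^2f(x)$ has at least $k$ negative eigenvalues. The 1-test rules out local minimizers for all continuous functions, and you might expect the 2-test to do the same for Connection Points, at least when $f$ has no corners. Our main results show that it does not.

**Definition 1.3** *A $C^1$ function $f:\mathbb R^n\to\mathbb R$ deceives the $k$-test if*

(i) *its sublevel sets are bounded,*

(ii) *it has exactly two local minimizers, near which it is smooth with a positive definite Hessian,*

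(iii) *it passes the $k$-test at all other critical points, and one of these is a Connection Point.* □

**Theorem 1.1** *If $k\ge2$ and $n\ge2k$ then some $C^1$ function on $\mathbb R^n$ deceives the $k$-test.* □

**Theorem 1.2** *There is a constant $C$ such that for every $\alpha\in(0,1)$ there are $n\le e^{C/(1-\alpha)}$ and a function in $C^{1,\alpha}_{\rm loc}(\mathbb R^n)$ which deceives the 2-test.* □

We also prove that the $k$-test is valid for continuous functions when $2k\ge n+2$, and that the 2-test is valid when the gradient is Lipschitz. For $n\ge2$, the least $k$ for which the $k$-test rules out Connection Points is then as follows.

| Class of functions | Least valid $k$ |
|---|---|
| locally Lipschitz gradient | $2$ |
| $C^1$, $n$ even | $n/2+1$ |
| $C^1$, $n$ odd | $(n+1)/2$ or $(n+3)/2$ |
| locally Lipschitz, or continuous | $\lceil n/2\rceil+1$ |

We do not know which value is correct in the third row, nor the critical Hölder exponent in a fixed dimension.

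For smooth functions, index bounds at mountain passes go back to Hofer [9]. For nonsmooth functions the closest work we know is in complex analysis. Diederich and Fornæss [3] proved that a maximum of functions whose Levi forms have $k$ positive eigenvalues can be approximated by smooth functions with $\lfloor n/(n-k+1)\rfloor$ such eigenvalues, and that this number is optimal. Bungart [1] approximated continuous $q$-plurisubharmonic functions by such maxima. The number in [3] is at least two exactly when $2k\ge n+2$, so the last row of the table is a real counterpart of their results. The loss of eigenvalues in [3] is caused by corners. What is new here is that it also occurs for functions without corners, and with any Hölder exponent below one.

Our tools have their own history. For continuous functions we use a closest pair argument in the manner of Frankel [5]; Lewis and Pang [10] use closest pairs to compute mountain passes. For Lipschitz gradients we apply Morse theory after a generic linear perturbation, an idea found in Šverák [13] and Guerra & Tione [7]. The oscillations in our examples come from the convex integration of Nash [12] and Gromov [6].

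Section 2 presents the cases in which the test works. Section 3 explains the $C^1$ examples and section 4 explains the Hölder examples. The proofs are collected in section 5.

## 2. When the test works

Continuity is enough if there are many negative eigenvalues:

**Theorem 2.1** *If $f:\mathbb R^n\to\mathbb R$ is continuous and passes the $k$-test at $x$, with $2k\ge n+2$, then $x$ is not a Connection Point.* □

A single corner shows that this bound is exact for locally Lipschitz functions.

**Example 2.1** For $x=(t,y,z)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{k-1}$ let

$$f_1=t-t^2-\|y\|^2+2\|z\|^2,\qquad f_2=-t-t^2+2\|y\|^2-\|z\|^2$$

and $f=\max\{\min\{f_1,f_2\},\,9\|x\|^2-1\}$. Near the origin each lower Hessian of $f$ is bounded above by $\nabla^2f_1$ or by $\nabla^2f_2$, so $f$ passes the $k$-test at $0$. If $f_1$ and $f_2$ are both negative then $\|y\|^2+\|z\|^2<2t^2$ and $|t|<t^2+\|y\|^2+\|z\|^2$, whence $|t|>1/3$. Therefore $f_{<0}$ is the disjoint union of the sets $\{f_i<0,\ \|x\|<1/3\}$, and $0$ is a Connection Point. □

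Adding the squares of new variables preserves Connection Points and the $k$-test, so this example covers all $n\ge2k-1$. A Lipschitz gradient restores the smooth criterion:

**Theorem 2.2** *If $f:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient and passes the 2-test at $x$ then $x$ is not a Connection Point.* □

Both theorems use the fact that valleys descend at a definite rate. We denote by $\mathbb B_\rho(w)$ the closed ball with center $w$ and radius $\rho$, and omit $w$ when it is $0$.

**Lemma 2.1** *Let $h$ be continuous in $\mathbb B_\rho(w)$ and pass the 1-test in its interior, with constant $\mu$. Let $\Omega$ be an open set with $w\in\overline\Omega$ such that, within this ball, $h<c$ in $\Omega$ and $h\ge c$ in $\partial\Omega$. Then there is $x\in\Omega$ with $\|x-w\|=\rho$ and $h(x)\le c-\mu\rho^2/4$.* □

Theorem 2.2 follows from a statement about approximations:

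**Lemma 2.2** *Let $0$ be a Connection Point of the continuous function $f$, and suppose that $f$ passes the 1-test with constant $\mu$ in a neighborhood of $\mathbb B_r$. Then $g=f+\mu\|x\|^2/8$ is not a uniform limit in $\mathbb B_r$ of continuous functions which, in the interior of $\mathbb B_r$, have locally Lipschitz gradients and pass the 2-test with constant $\mu/2$.* □

Together with theorem 1.1, this lemma shows that smoothing a $C^1$ function may cost all of its negative eigenvalues but one:

**Corollary 2.1** *If $k\ge2$ and $n\ge2k$ then there is a $C^1$ function which passes the $k$-test in a neighborhood of a closed ball in $\mathbb R^n$ and is not a uniform limit in this ball of $C^2$ functions with $\lambda_2(\nabla^2\,\cdot\,)\le0$.* □

## 3. Functions with continuous derivatives

Near the origin, example 2.1 is the minimum over $s\in[-1,1]$ of an expression which is affine in $s$. It has a corner because the minimizing $s$ jumps. To remove the corner we consider functions of the form

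$$\min_s\ \big(st+\|x\|^2+H(s,x)\big)$$

with $H$ strictly convex in $s$. The variable $t$ provides one negative eigenvalue and $H$ must provide the others. It cannot do so everywhere, because we want a minimizer in $x$. We arrange that $H_{ss}=0$ wherever it fails. At the corresponding points the second derivative in $t$ is $-\infty$, and there are no lower Hessians.

**Definition 3.1** *A Profile of order $\nu$ in $\mathbb R^d$ is a function $H:[-1,1]\times\mathbb R^d\to\mathbb R$ such that*

(i) *$H$ and $H_s$ are $C^1$ and bounded, with bounded gradients,*

(ii) *$H_{ss}\ge0$, and there is no $x$ for which $H_{ss}(\cdot,x)$ vanishes in an interval,*

(iii) *if $H_{ss}(s,x)>0$ then $\lambda_\nu(X)\le-3$ for all lower Hessians $X$ of $H(s,\cdot)$ at $x$.*

*The Profile has exponent $\beta\in(0,1)$ if $\nabla H$ is $\beta$-Hölder and there is $c>0$ such that*

$$H_s(\tilde s,x)-H_s(s,x)\ge c\,(\tilde s-s)^{1/\beta}\quad\text{for all } x \text{ and } s<\tilde s. \tag{3.1}$$
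□

**Lemma 3.1** *If there is a Profile of order $\nu$ in $\mathbb R^d$ then some function $f$ on $\mathbb R^{d+1}$ deceives the $(\nu+1)$-test. If the Profile has exponent $\beta$ then we can take $f\in C^{1,\beta^2}_{\rm loc}$.* □

**Theorem 3.1** *For every $\nu\ge1$ there is a Profile of order $\nu$ in $\mathbb R^{2\nu+1}$.* □

In the rest of this section $d=2\nu+1$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. For a quadratic form $X$, let $\iota(X)$ be the minimum of $\nu$ and the number of negative eigenvalues of $X$. A *pencil* is a family $P(s)=P_0+sP_1$ of symmetric $d\times d$ matrices. Inequalities between pencils are meant for all $s\in[-1,1]$. A function $u(s,x)=a(x)+sb(x)$ is *admissible* if $a$ and $b$ are smooth on $\mathbb T$. It defines the pencils

$$P_u(s,x)=4I+\nabla_x^2u(s,x).$$

We create negative eigenvalues one at a time. At each step we protect a compact set $K$ in which we already have enough of them.

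**Definition 3.2** *Fix a compact set $K\subset(-1,1)\times\mathbb T$ and $-1<s_1<s_2<1$. The pencil $P$ is $r$-good at $x$ if $\iota(P(s))=\nu$ whenever $(s,x)\in K$, and*

$$\max\{\iota(P(s_1)),\iota(P(s_2))\}=\nu\qquad\text{or}\qquad\iota(P(s_1))+\iota(P(s_2))\ge r.$$

*An admissible $u$ is $r$-good if $P_u(\cdot,x)$ is $r$-good at $x$ for every $x\in\mathbb T$.* □

**Lemma 3.2** *Every $r$-good admissible function is a $C^1$ limit of $(r+1)$-good admissible functions.* □

The proof adds oscillations in a direction which the existing negative eigenvalues do not need. The dimension $2\nu+1$ guarantees that there is such a direction:

**Lemma 3.3** *Let $P$ be a pencil, let $E\subset[-1,1]$ be a compact set in which $\iota(P(s))=\nu$ and let $s_1,s_2\in[-1,1]$. There is a hyperplane $\Pi\subset\mathbb R^d$ such that $\iota(P(s)|_\Pi)=\iota(P(s))$ for all $s\in E\cup\{s_1,s_2\}$.* □

## 4. Functions with Hölder derivatives

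The argument of section 3 gives no modulus of continuity. With more variables we can make the oscillations explicit and lose very little from one scale to the next.

**Theorem 4.1** *There is an integer $q$ such that for every $m\ge2$ there is a Profile of order 1 and exponent $\beta=(m-1)/(m+2)$ in dimension $d=m(4q^{m-1}+3)$.* □

We now define this Profile. The integer $q$ is a large absolute constant, and

$$J=q^{m-1},\qquad L=2J+1,\qquad\delta_j=J^{-j},\qquad\rho_j=q^{-(m+1)j},\qquad\kappa_j=q^{-3j-4}.$$

We split the coordinates of $x$ into $m$ groups of $2L+1$. At stage $j\ge1$ the group $j \bmod m$ is *active*, and we call its coordinates $x_{-L},\dots,x_L$. We fix smooth even functions of one variable such that

- $\phi$ has integral zero and support in $[-20,20]$, $\phi(y)\le0$ for $|y|\ge1/2$ and $\phi(y)\le-2$ for $1/2\le|y|\le15$;
- $\psi\ge0$ has support in $[-1,1]$, and $\psi\ge2(\phi+2)$ in $[-1/2,1/2]$;
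- $\Theta$ has support in $(-5,5)$, $\Theta''\ge-1$ everywhere and $\Theta''=-1$ in $[-2,2]$.

The construction takes place in a tree of boxes $Q=I\times\prod Y_i$, which we call *cells*. In generation $j$ the interval $I$ has radius $\delta_j$, and we call its center $s_Q$. The interval $Y_i$ has radius $\rho_r$, where $r\le j$ is the last stage at which $x_i$ was active. If there is no such stage then $Y_i=\mathbb R$. The only cell of generation $0$ is $[-1,1]\times\mathbb R^d$.

Multiples of intervals and boxes are dilations about their centers. We let $\chi_Q$ be a product of rescaled copies of one fixed cutoff function, so that $0\le\chi_Q\le1$, $\chi_Q=1$ in $5Q$ and $\chi_Q=0$ outside $10Q$.

Let $Q$ be a cell of generation $j-1$. For each coordinate $x_l$ which is active at stage $j$ we put $s_l=s_Q+l\delta_j/2$ and choose an arithmetic progression of *sites* $p$ with step $30\rho_j$. The sites come in consecutive blocks of four, with signs $\varepsilon_p=+,-,-,+$. We require every point of $Y_l$ to be within $15\rho_j$ of a site, and every point within $20\rho_j$ of a site to be in $2Y_l$. This is possible for large $q$. We define $w_l(s,y)$ by

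$$\partial_y^2w_l=\sum_p\left[\phi\Big(\frac{y-p}{\rho_j}\Big)+\varepsilon_p\,\frac{s-s_l}{\delta_j}\,\psi\Big(\frac{y-p}{\rho_j}\Big)\right].$$

The contribution of each block has vanishing moments of orders zero and one. Hence it has a compactly supported second primitive, and $w_l$ is the sum of these primitives. In particular $w_l=0$ for $y\notin2Y_l$. The choice of $\phi$ and $\psi$ gives $\partial_y^2w_l\le0$ when $y$ is farther than $\rho_j$ from all sites, and

$$\partial_y^2w_l\le-2\quad\text{if } |y-p|\le15\rho_j \text{ and either } |y-p|>\rho_j \text{ or } \varepsilon_p(s-s_l)\le-\delta_j/2. \tag{4.1}$$

The cell $Q$ has one child for each choice of sites $(p_{-L},\dots,p_L)$ whose first sign is $+$ and whose last sign is $-$. To form it, choose $l_0$ such that the signs at $l_0$ and $l_0+1$ are $+$ and $-$. Replace $I$ by $[s_{l_0}-\delta_j,s_{l_0}+\delta_j]$ and each active $Y_l$ by $[p_l-\rho_j,p_l+\rho_j]$. Notice that

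$$|s-s_{l_0}|>\delta_j\ \Rightarrow\ \varepsilon_{p_l}(s-s_l)\le-\delta_j/2\quad\text{for } l=l_0 \text{ or } l=l_0+1. \tag{4.2}$$

Moreover, for $J\ge11$,

$$\text{if the interval } \tilde Y \text{ replaces } Y \text{, in } s \text{ or in } x\text{, then } 10\tilde Y\subset2Y. \tag{4.3}$$

The boxes $10Q$ of one generation form a locally finite family, and their projections on $\mathbb R^d$ are disjoint.

Finally, for a cell $Q$ of generation $j$ we put

$$W_Q=q^{j+1}\chi_Q\sum_{l}w_l(s,x_l),\qquad V_Q=(\kappa_{j-1}-\kappa_j)\,\delta_j^2\,\chi_Q\,\Theta\Big(\frac{s-s_Q}{\delta_j}\Big).$$

Here the $w_l$ are the functions attached to $Q$ at stage $j+1$, and $V_Q=0$ for $j=0$. The Profile is

$$H=\kappa_0s^2/2+\sum_Q(V_Q+W_Q). \tag{4.4}$$

The terms $W_Q$ create negative eigenvalues outside the children of $Q$. The terms $V_Q$ reduce $H_{ss}$ in the cells, where these eigenvalues may still be missing.

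The *depth* of $z\in[-1,1]\times\mathbb R^d$ is the supremum of the generations of the cells with $z\in10Q$. The next two lemmas hold when $q$ is larger than an absolute constant.

**Lemma 4.1** *If $z$ has finite depth $j$ then $H_{ss}(z)\ge\kappa_j$. If $z$ has infinite depth then $H_{ss}(z)=0$.* □

**Lemma 4.2** *If $z$ has finite depth then $H$ is smooth near $z$ and $\partial^2H/\partial x_i^2(z)\le-3$ for some $i$.* □

## 5. Proofs

There is one subsection for each of the previous sections. Within a subsection, the theorems are proved before the lemmas.

### 5.1 Proofs for section 1

**Proof of theorem 1.1.** Theorem 3.1 and lemma 3.1, with $\nu=k-1$, give the result for $n=2k$. For larger $n$ add the squares of the remaining variables. □

**Proof of theorem 1.2.** Apply theorem 4.1 and lemma 3.1 with $m=\lceil6/(1-\alpha)\rceil$. Then $\beta^2\ge1-6/(m+2)\ge\alpha$ and $n=1+m(4q^{m-1}+3)$. □

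### 5.2 Proofs for section 2

We use the same setting in theorem 2.1 and lemma 2.2. The Connection Point is $0$, $f(0)=0$ and $f_{<0}=A\cup B$ as in definition 1.1. The test holds with constant $\mu$ in a neighborhood of $\mathbb B_r$, and $g=f+\mu\|x\|^2/8$. Since $f=0$ in $\partial A\cup\partial B$, lemma 2.1 shows that

$$A \text{ and } B \text{ contain points arbitrarily close to } 0 \text{ at which } g<0. \tag{5.1}$$

**Proof of theorem 2.1.** Suppose that $0$ is a Connection Point. The function $g$ passes the $k$-test with constant $\mu/2$. The compact sets $\overline A\cap\mathbb B_r\cap\{g\le0\}$ and $\overline B\cap\mathbb B_r\cap\{g\le0\}$ meet only at $0$. Hence there is $\eta\in(0,1)$ such that two points, one in each of these sets, are both interior to $\mathbb B_r$ whenever their distance is less than $\eta$.

Put $u=e^{\Lambda g}$. By (5.1), for large $\Lambda$ the minimum of

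$$u(x)+u(y)+\|x-y\|^2$$

in $(\overline A\cap\mathbb B_r)\times(\overline B\cap\mathbb B_r)$ is less than $\eta^2$. At a minimizer $(a,b)$ we have $g(a),g(b)<0$ and $\|a-b\|<\eta$. Thus $a\in A$ and $b\in B$, and $(a,b)$ is an unconstrained local minimizer with $\xi=2(b-a)\ne0$.

The theorem on sums [2, theorem 3.2] yields symmetric matrices with $X+Y\ge0$ such that $(\xi,X)$ and $(-\xi,Y)$ are limits of subjets of $u$ at points converging to $a$ and $b$ respectively. If $(p,Z)$ is a subjet of $u$ then $(Z-pp'/u)/(\Lambda u)$ is a lower Hessian of $g$. Passing to the limit, we find that $X-\xi\xi'/u(a)$ has at least $k$ negative eigenvalues.

It follows that $X$ is negative definite in a subspace of $\xi^\perp$ of dimension $k-1$, and the same holds for $Y$. Since $2(k-1)>n-1$, these subspaces share a nonzero vector. This contradicts $X+Y\ge0$. □

**Proof of theorem 2.2.** If $x$ were a Connection Point then, after a translation, the constant sequence $g$ would contradict lemma 2.2. □

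**Proof of corollary 2.1.** Take $f$ from theorem 1.1, with its Connection Point at $0$, and take $\mu$ and $r$ as above. The function $F=f+3\mu\|x\|^2/8$ passes the $k$-test with constant $\mu/4$. If $F_j\to F$ uniformly in $\mathbb B_r$ and $\lambda_2(\nabla^2F_j)\le0$ then the functions $F_j-\mu\|x\|^2/4$ contradict lemma 2.2. □

**Proof of lemma 2.1.** For $\tilde w\in\Omega$ close to $w$, minimize $h(x)+\mu\|x-\tilde w\|^2/4$ in $\overline\Omega\cap\mathbb B_\rho(w)$. The minimum is less than $c$, so it is attained in $\Omega$. It is not attained in the interior of the ball, because $-\mu I/2$ would then be a lower Hessian of $h$. Thus there is $x\in\Omega$ with $\|x-w\|=\rho$ and $h(x)<c-\mu\|x-\tilde w\|^2/4$. Let $\tilde w\to w$ and take a limit of these points. At the limit $h\le c-\mu\rho^2/4$, so it is not in $\partial\Omega$. □

**Proof of lemma 2.2.** Let $\gamma=\mu r^2/64$. Choose $\rho\in(0,r/2)$ such that $|f(x)-f(y)|<\gamma$ for $x,y\in\mathbb B_r$ with $\|x-y\|\le\rho$, and let $\varepsilon=\min\{\gamma/2,\mu\rho^2/16\}$. By (5.1) there are $a\in A\cap\mathbb B_r$, $b\in B\cap\mathbb B_r$ and $\delta\in(0,\varepsilon/2]$ such that $g(a),g(b)\le-3\delta$ and $g<\varepsilon/2$ in the segment $[a,b]$.

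If the lemma is false then one of the approximating functions $h$ satisfies $|h-g|<\delta$ in $\mathbb B_r$. By Rademacher's theorem and the area formula [4], almost every vector is attained by $\nabla h$ only at points where $\nabla h$ has an invertible derivative. After adding a small linear function to $h$ we may assume that $0$ is such a vector.

We claim that every interior point $w$ of $\mathbb B_r$ has a neighborhood in which the points with $h<h(w)$ all belong to one component of $h_{<h(w)}\cap\operatorname{int}\mathbb B_r$. If $\nabla h(w)\neq0$ this follows from the implicit function theorem. Otherwise $\nabla h(w+y)=My+o(\|y\|)$, where $M$ is symmetric and invertible. As $M$ is a lower Hessian, it has at least two negative eigenvalues. Split $y=y_-+y_+$ along the negative and positive eigenspaces of $M$. For small $\theta$ the set

$$N=\{y \text{ with } 0<\|y_-\|\le\theta \text{ and } \|y_+\|\le\theta\|y_-\|\}$$

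is connected and $h<h(w)$ in $w+N$. Moreover, $h$ decreases along the curves $w+e^ty_-+e^{-t}y_+$ while they stay within $2\theta$ of $w$. If $y$ is small and $h(w+y)<h(w)$ then $y_-\ne0$, and this curve leads to $w+N$. This proves the claim.

Let $A_0$ and $B_0$ be the intersections of $A$ and $B$ with $\{x\in\mathbb B_r \text{ with } h(x)\le-2\delta\}$. This last set is contained in $A\cup B$, so $A_0$ and $B_0$ are compact. They contain $a$ and $b$ respectively. Let $c$ be the infimum of $\max h$ over the paths in $\mathbb B_r$ from $A_0$ to $B_0$. Every such path leaves $A\cup B$, so $c\ge-\delta$. The segment $[a,b]$ shows that $c<\varepsilon$.

In the set $S=\{x\in\mathbb B_r \text{ with } \|x\|\ge r/2 \text{ and } h(x)\le\varepsilon\}$ we have $f\le-\gamma$. Hence $A_1=A_0\cup(A\cap S)$ and $B_1=B_0\cup(B\cap S)$ are compact and disjoint. Take paths with $\max h\to c$, and keep the part of each between its last point in $A_1$ and its next point in $B_1$. These parts eventually lie in $\mathbb B_{r/2}$. A subsequence converges in the Hausdorff metric to a compact connected set $\Gamma\subset\mathbb B_{r/2}$ which meets $A_1$ and $B_1$, and $h\le c$ in $\Gamma$.

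Since $h$ has no interior local minimizers, the claim shows that each point of $\Gamma$ is in the closure of exactly one component of $h_{<c}\cap\operatorname{int}\mathbb B_r$, and that this component is locally constant along $\Gamma$. Therefore $\Gamma\subset\overline\Omega$ for a single component $\Omega$.

Take $w\in\Gamma\cap A_1$. If $w\in A_0$ then $h(w)<c$ and $w\in\Omega$. Otherwise $w\in S$ and $\mathbb B_\rho(w)\subset A$. Lemma 2.1 then gives a point of $\Omega\cap A$ at which $h\le c-\mu\rho^2/8\le-2\delta$. In both cases $\Omega$ meets $A_0$, and for the same reason it meets $B_0$. A path in $\Omega$ from $A_0$ to $B_0$ has $\max h<c$, which contradicts the definition of $c$. □

### 5.3 Proofs for section 3

**Proof of theorem 3.1.** Enumerate the pairs of rationals $-1<s_1<s_2<1$. Starting from $u_0=0$ and $K_0=\emptyset$, we build admissible functions $u_j$ and increasing compact sets $K_j$ such that $\iota(P_{u_j})=\nu$ in $K_j$.

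The function $u_{j-1}$ is $0$-good for $K_{j-1}$ and the $j$th pair. Applying lemma 3.2 $2\nu-1$ times we get a $(2\nu-1)$-good $u_j$ with $\|u_j-u_{j-1}\|_{C^1}\le2^{-j}$. The open subset of $(-1,1)\times\mathbb T$ in which $\iota(P_{u_j})=\nu$ contains $K_{j-1}$, and for every $x$ it contains $(s_1,x)$ or $(s_2,x)$. Since $\mathbb T$ is compact, this set has a compact subset $K_j\supset K_{j-1}$ whose interior still contains $(s_1,x)$ or $(s_2,x)$ for every $x$.

The $u_j$ converge to $u=a+sb$ with $a,b\in C^1(\mathbb T)$. The open set $U=\bigcup_j\operatorname{int}K_j$ meets each segment $(-1,1)\times\{x\}$ in a dense subset.

Let $(s,x)\in U$, let $(p,X)$ be a subjet of $u(s,\cdot)$ at $x$ and let $\varepsilon>0$. The function $u(s,x+h)-p'h-(X-\varepsilon I)[h]/2$ has a strict local minimum at $h=0$. When we replace $u$ by $u_j$ it has local minimizers $h_j\to0$, and

$$X-\varepsilon I\le\nabla_x^2u_j(s,x+h_j).$$

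For large $j$ we have $(s,x+h_j)\in K_j$. It follows that $\lambda_\nu(X)\le-4$.

Take a smooth $\kappa\ge0$ on $\mathbb R\times\mathbb T$ which is positive exactly in $U$. Scale it so that

$$R(s,x)=\int_0^s(s-\tau)\,\kappa(\tau,x)\,d\tau$$

satisfies $\|\nabla_x^2R\|\le1$ for $|s|\le1$. Then $H=u+R$, regarded as a periodic function, has $H_{ss}=\kappa$ and satisfies the three conditions in definition 3.1. □

**Proof of lemma 3.1.** Take a smooth $\zeta(s)$ with support in $(-1,1)$ and $\zeta=1$ in $[-1/2,1/2]$, and let $\Lambda=1+\sup|(\zeta H)_{ss}|$. Take a smooth even convex $\Phi$ with $\Phi=0$ in $[-1/4,1/4]$ and $\Phi''(s)=\Lambda$ for $|s|\ge1/2$. For $s\in\mathbb R$ define

$$G(s,x)=\|x\|^2+\zeta(s)H(s,x)+\Phi(s).$$

We have $G_{ss}\ge H_{ss}$ for $|s|\le1/2$ and $G_{ss}\ge1$ otherwise. Thus $G_s(\cdot,x)$ is an increasing homeomorphism of $\mathbb R$. The solution $s=\sigma(t,x)$ of $G_s(s,x)=-t$ is continuous, and strictly decreasing in $t$. With $T=\Phi'(1)$, define

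$$f(t,x)=\min_{s\in\mathbb R}\big(st+G(s,x)\big)+\max\{0,|t|-T\}^4.$$

The minimum is attained only at $\sigma$, so the first term is $C^1$ with gradient $(\sigma,\nabla_xG(\sigma,x))$. If $H$ has exponent $\beta$ then (3.1), and the fact that $G_s$ is Lipschitz in $x$, show that $\sigma$ is locally $\beta$-Hölder. In this case $f\in C^{1,\beta^2}_{\rm loc}$.

We have $|t|\ge T$ exactly when $|\sigma|\ge1$. In this region $f$ is $\|x\|^2$ plus an even function of $t$, whose derivative at $t=T+\tau$ is $4\tau^3-1-\tau/\Lambda$. This polynomial has one positive root, which is simple. Thus $f$ has exactly two critical points with $|t|\ge T$, and its Hessian is positive definite at both. For $|t|\le T$ the difference $f-\|x\|^2$ is bounded. It follows that the sublevel sets of $f$ are bounded.

The other critical points lie in the set $\{\sigma=0\}$, which is the graph $t=-G_s(0,x)$. On this graph $f=G(0,x)$. Let $c$ be the minimum of $f$ on the graph and let $z$ be a point of the graph where it is attained. Then $f_{<c}$ is the disjoint union of its intersections with $\{\sigma>0\}$ and $\{\sigma<0\}$. Since $f_t=\sigma$ near $z$, the point $z$ is in the closure of both. Thus $z$ is a Connection Point.

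It remains to prove that $f$ passes the $(\nu+1)$-test in $U=\{|\sigma|<1/4\}$. This will also show that $U$ contains no local minimizers. Let $X$ be a lower Hessian at $(t_0,x_0)\in U$ and write

$$s_0=\sigma(t_0,x_0),\qquad\kappa=H_{ss}(s_0,x_0),\qquad v=\nabla_xH_s(s_0,x_0),\qquad\ell(\tau,y)=\tau+v'y.$$

Fix $\theta>0$ and use $s=s_0-\theta\ell(\tau,y)$ in the definition of $f$. As $G_s$ is $C^1$ and $G_s(s_0,x_0)=-t_0$, we get

$$f(t_0+\tau,x_0+y)\le s_0(t_0+\tau)+G(s_0,x_0+y)-\tfrac12(2\theta-\kappa\theta^2)\,\ell^2+o(\tau^2+\|y\|^2),$$

with equality at $(\tau,y)=0$. Hence the form $X+(2\theta-\kappa\theta^2)\ell^2$ is a lower Hessian of the function $(t,x)\mapsto G(s_0,x)$. In particular, it is nonpositive at $(\tau,y)=(1,0)$. If $\kappa$ were zero this would fail for large $\theta$. Therefore $0<\kappa\le\Lambda$.

Now take $\theta=1/\Lambda$, so that $2\theta-\kappa\theta^2\ge\theta$. The form $Y=X+\theta\ell^2/2$ is a lower Hessian of the same function, and it is negative at $(1,0)$. Thus $Z[y]=\max_\tau Y[(\tau,y)]$ is a quadratic form, and the maximizing $\tau$ is linear in $y$. It follows that $Z$ is a lower Hessian of $G(s_0,\cdot)$ at $x_0$, and that $Z-2I$ is a lower Hessian of $H(s_0,\cdot)$. By definition 3.1(iii), $Z[y]\le-\|y\|^2$ in a subspace $N$ of dimension $\nu$. Consequently

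$$X[(\tau,y)]\le-\|y\|^2-\theta\,(\tau+v'y)^2/2\quad\text{for }(\tau,y)\in\mathbb R\times N.$$

Since $\nabla_xH_s$ is bounded, this gives $\lambda_{\nu+1}(X)\le-\mu$, with $\mu>0$ independent of $X$ and of the point. □

**Proof of lemma 3.2.** In this proof "good" means $(r+1)$-good. Since $K$ is compact, the pairs $(x,P)$ such that $P$ is good at $x$ form an open set. If $P$ is good at $x$ then so is every smaller pencil.

Let $u$ be $r$-good and let $x_0$ be a point at which $P_u$ is not good. Then $\iota(P_u(s_1,x_0))$ and $\iota(P_u(s_2,x_0))$ are less than $\nu$ and add up to $r$. Apply lemma 3.3 with $E=\{s \text{ with } (s,x_0)\in K\}$ and let $\xi$ be a unit normal to $\Pi$. We claim that there are $\eta,M>0$ and an open ball $V\ni x_0$ such that, for $x\in V$ and every affine function $\omega(s)$,

$$\min\{\omega(s_1),\omega(s_2)\}\le-M\ \Rightarrow\ P_u(\cdot,x)+\eta I+\omega\,\xi\xi' \text{ is good at } x. \tag{5.2}$$

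In fact, the restriction of this pencil to $\Pi$ does not depend on $\omega$. For small $\eta$ and $V$ it has $\iota=\nu$ when $(s,x)\in K$, and it keeps the negative eigenvalues that we had at $s_1$ and $s_2$. Moreover, if $P_u(s_i,x_0)$ is negative definite in $N\subset\Pi$ then $P_u(s_i,x_0)-M\xi\xi'$ is negative definite in $N+\mathbb R\xi$ for large $M$. This persists for small $\eta$ and $V$. Thus $\omega(s_i)\le-M$ gains one eigenvalue at $s_i$, and (5.2) holds.

Cover the compact set in which $P_u$ is not good by open balls $O_1,\dots,O_p$ such that $\overline O_l$ lies in a ball $V_l$ as in (5.2), with direction $\xi_l$. We can use the same $\eta$ and $M$ for all $l$. Let $D_0=\mathbb T-\bigcup O_l$ and $D_l=D_{l-1}\cup\overline O_l$. Starting from $v_0=u$, we build admissible functions $v_l$, as close to $u$ in $C^1$ as we wish, such that

(a) $P_{v_l}$ is good at every point of $D_l$;

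(b) at every point of $\mathbb T$, either $P_{v_l}$ is good or $P_{v_l}<P_u+\eta I$.

Since $D_p=\mathbb T$, this will prove the lemma.

Write $v=v_{l-1}$ and $\xi=\xi_l$. The set $Z$ of points of $D_l$ at which $P_v$ is not good is compact. By (a) and (b) it lies in the open set

$$W=\{x\in V_l \text{ with } P_v(\cdot,x)<P_u(\cdot,x)+\eta I\}.$$

Take smooth functions $0\le\chi_1\le\chi_2\le1$ with compact support in $W$, such that $\chi_1=1$ near $Z$ and $\chi_2=1$ in the support of $\chi_1$. By compactness there is $e>0$ such that

$$P_v+2eI<P_u+\eta I\ \text{ in }\operatorname{supp}\chi_2,\qquad P_v+2eI \text{ is good in } D_l\cap\overline{\{\chi_1<1\}}. \tag{5.3}$$

Take smooth functions $\gamma,\pi\ge0$ of period one such that $\gamma=1$ near $0$ and $1/2$, $M\int_0^1\gamma\le e$ and $\int_0^1\pi=1$. Let the support of $\pi$ be so close to the integers that $\pi(y)$ and $\pi(y+1/2)$ have disjoint supports, in which $\gamma=1$. Define

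$$\omega(s,x,y)=-M(\chi_2-\chi_1)\gamma(y)+M\chi_1\left[-1+\pi(y)\frac{s-s_1}{s_2-s_1}+\pi\Big(y+\frac12\Big)\frac{s_2-s}{s_2-s_1}\right].$$

The bracket has mean zero in $y$, so the mean $\overline\omega$ of $\omega$ lies in $[-e,0]$. Let $\Omega$ be the periodic solution with mean zero of $\Omega_{yy}=\omega-\overline\omega$. Using Euclidean coordinates in $V_l$, put

$$v_l(s,x)=v(s,x)+\varepsilon^2\,\Omega(s,x,\xi'x/\varepsilon).$$

This function is admissible, equals $v$ outside $\operatorname{supp}\chi_2$ and tends to $v$ in $C^1$ as $\varepsilon\to0$. The Hessian in $x$ of the new term is $(\omega-\overline\omega)\xi\xi'+O(\varepsilon)$. Hence, for small $\varepsilon$,

$$P_{v_l}\le P_v+2eI+\omega\,\xi\xi', \tag{5.4}$$

where $\omega$ is evaluated at $y=\xi'x/\varepsilon$.

If $\chi_1\pi(y)\ne0$ then $\omega(s_1)=-M$. If $\chi_1\pi(y+1/2)\neq0$ then $\omega(s_2)=-M$. If neither holds and $\chi_1=1$ then $\omega=-M$. In these three cases (5.2)–(5.4) show that $P_{v_l}$ is good at $x$. In the remaining case $\chi_1<1$ and $\omega\le0$ for all $s$, so that $P_{v_l}\le P_v+2eI$. Then (5.3) gives (a), and it gives (b) in $\operatorname{supp}\chi_2$. Outside this support (b) is inherited from $v$. □

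**Proof of lemma 3.3.** We may replace $P$ by a nearby pencil $\tilde P\ge P$. Indeed, $\iota$ does not change in $E\cup\{s_1,s_2\}$, and a hyperplane which works for $\tilde P$ works for $P$. By perturbing $P+\eta I$ we may therefore assume that $P_1$ is invertible and that $P_1^{-1}P_0$ has simple eigenvalues.

Eigenvectors for distinct eigenvalues are orthogonal for the bilinear forms $P_0$ and $P_1$. Thus $\mathbb R^d$ is the direct sum of $j$ planes, one for each pair of nonreal eigenvalues, and $2(\nu-j)+1$ lines, and this sum is orthogonal for every $P(s)$.

In each plane $P(s)$ is nonsingular for all real $s$, so its number of negative eigenvalues is constant. Letting $s\to\pm\infty$ we see that this number is one. In each line $P(s)$ is a nonconstant affine function, which is negative in a half line. At least $\nu-j+1$ of these half lines point in the same direction, and these are nested. Let $\Pi$ be the sum of all the planes and lines except the line which corresponds to the smallest of these nested half lines.

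If $s$ is outside this half line then we lose no negative eigenvalue by restricting to $\Pi$. If $s$ is inside it then $P(s)|_\Pi$ still has at least $j+(\nu-j)=\nu$ negative eigenvalues. □

### 5.4 Proofs for section 4

Here $C$ denotes absolute constants, and $C_m$ denotes constants which may also depend on $m$ and $q$. For a cell $Q$ of generation $j-1$ and $s\in10I$ we have $|s-s_l|\le CJ\delta_j$. Therefore

$$|w_l|\le CJ\rho_j^2,\qquad|\partial_sw_l|\le C\rho_j^2/\delta_j,\qquad|\partial_y^2w_l|\le CJ. \tag{5.5}$$

There are at most $7J$ active coordinates. The definitions of the parameters then give, for a cell $Q$ of generation $j$ and in $10Q$,

$$q^{j+1}\sum_l|w_l|\le Cq^{j-3}\rho_j^2,\qquad\kappa_{j-1}\delta_j^2=q^{j-1}\rho_j^2,\qquad|\partial_s^2W_Q|\le Cq^{-3j-3}. \tag{5.6}$$

**Proof of theorem 4.1.** Let $F_j$ be the sum of $V_Q+W_Q$ over the cells of generation $j$. These terms have disjoint supports and size at most $C_mq^j\rho_j^2$. Each derivative in $x$ costs a factor $C_m/\rho_j$, and each derivative in $s$ costs a factor $C_m/\delta_j\le C_m/\rho_j$. Thus

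$$\|\nabla F_j\|\le C_mq^j\rho_j,\qquad\|\nabla^2F_j\|\le C_mq^j,\qquad\|\nabla\partial_sF_j\|\le C_mq^j\rho_j/\delta_j=C_mq^{-j}.$$

This proves definition 3.1(i), and it allows us to compute $H_{ss}$ term by term. By interpolation, the $\beta$-Hölder seminorm of $\nabla F_j$ is at most $C_mq^j\rho_j^{1-\beta}$. This is summable, because $(m+1)(1-\beta)>1$. Hence $\nabla H$ is $\beta$-Hölder.

Lemmas 4.1 and 4.2 give $H_{ss}\ge0$ and definition 3.1(iii). Given $x$ and $s<\tilde s$, let $j\geq1$ be the least integer with $40\delta_j\le\tilde s-s$. The points of $[s,\tilde s]\times\{x\}$ with depth at least $j$ lie in one box $10Q$, so they occupy at most half of this segment. By lemma 4.1,

$$H_s(\tilde s,x)-H_s(s,x)\ge\kappa_{j-1}(\tilde s-s)/2.$$

Since $\kappa_{j-1}=q^{-1}\delta_j^{3/(m-1)}$ and $\delta_j>(\tilde s-s)/(40J)$, we obtain (3.1) with $1/\beta=1+3/(m-1)$. This also completes the proof of definition 3.1(ii). □

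**Proof of lemma 4.1.** Let $Q_0,Q_1,\dots$ be the cells with $z=(s,x)\in10Q_r$, each a child of the previous one, and let $I_r$ be their intervals in $s$. We always have $\partial_s^2V_{Q_r}\ge\kappa_r-\kappa_{r-1}$ for $r\ge1$, with equality in $2Q_r$. Since the $w_l$ are affine in $s$, we have $\partial_s^2W_{Q_r}=0$ when $s\in5I_r$.

If the depth is infinite then every interval of $Q_r$ is eventually replaced, and (4.3) gives $z\in2Q_r$ for all $r$. The series for $H_{ss}(z)$ telescopes to $0$.

If the depth is $j$ then $s\in2I_r$ for $r<j$. If also $s\in5I_j$, as always happens for $j=0$, then $H_{ss}(z)\ge\kappa_j$. Otherwise $V_{Q_j}$ vanishes near $z$, and (5.6) gives

$$H_{ss}(z)\ge\kappa_{j-1}-Cq^{-3j-3}\ge\kappa_j$$

for large $q$. □

**Proof of lemma 4.2.** Let $z=(s,x)$ have depth $j$, with cells $Q_0,\dots,Q_j$ and $Q_j=I\times\prod Y_i$. Near $z$ only these cells contribute to (4.4), so $H$ is smooth there. If $x_i$ is active at a stage $r\le j+1$, let $w_i$ be the corresponding function for $Q_{r-1}$ and put

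$$T_{i,r}=q^r\chi_{Q_{r-1}}(z)\,\partial_y^2w_i(s,x_i).$$

We first find $i$ and $r$ such that

$$r>j-m,\qquad T_{i,r}\le-2q^r,\qquad\text{and } T_{i,r+m}\le0 \text{ if } r+m=j+1. \tag{5.7}$$

*Case 1: $x_i\notin5Y_i$ for some $i$.* Among these coordinates choose one whose last active stage $r\le j$ is as small as possible. Each interval of $Q_{r-1}$ either is replaced by stage $j$, so that (4.3) applies, or belongs to a coordinate whose last active stage precedes $r$, or is $\mathbb R$. By the minimality of $r$ we get $z\in5Q_{r-1}$. As $x_i\in10Y_i-Y_i$, (4.1) gives $T_{i,r}\le-2q^r$. If $r+m=j+1$ then $T_{i,r+m}=0$, because $x_i\notin2Y_i$.

In the other cases $x\in\prod5Y_i$, and by (4.3) we have $\chi_{Q_r}(z)=1$ for all $r<j$.

*Case 2: $s\notin I$.* Then $j\ge1$, and (4.1) and (4.2) give a coordinate with $T_{i,j}\le-2q^j$. Since $m\ge2$, this proves (5.7).

*Case 3: $s\in I$.* Now $\chi_{Q_j}(z)=1$ as well, and we look at the coordinates which are active at stage $j+1$. Suppose that one of them, $x_l$, is farther than $15\rho_{j+1}$ from all of its sites. Then $T_{l,j+1}\le0$ and $x_l\in10Y_l-Y_l$. In particular $Y_l\ne\mathbb R$, and (4.1) gives (5.7) with $r=j+1-m$.

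Suppose instead that every active $x_l$ is within $15\rho_{j+1}$ of a site $p_l$. If $T_{l,j+1}>-2q^{j+1}$ for all $l$ then (4.1) gives

$$|x_l-p_l|\le\rho_{j+1}\qquad\text{and}\qquad\varepsilon_{p_l}(s-s_l)>-\delta_{j+1}/2\qquad\text{for all } l.$$

Since $s\in I$, both $s-s_{-L}$ and $s_L-s$ are at least $\delta_{j+1}/2$. Thus the first sign is $+$ and the last is $-$, and the sites define a child of $Q_j$. By (4.2) this child contains $z$, which contradicts the definition of the depth. Hence (5.7) holds with $r=j+1$ for some $l$.

We now estimate $\partial^2H/\partial x_i^2(z)$ for $i$ and $r$ as in (5.7). The derivative $\partial\chi_Q/\partial x_i$ vanishes in the support of the function $w_i$ attached to $Q$. Therefore the only contributions are the terms $T_{i,\tilde r}$ and the terms in which both derivatives fall on a cutoff. By (5.5), the terms $T_{i,\tilde r}$ with $\tilde r\le r-m$ add up to at most $CJq^{r-m}=Cq^{r-1}$.

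The cutoff of $Q_t$ contributes nothing if its $i$th interval is $\mathbb R$. If this interval has radius $\rho_{\tilde r}$ then $\tilde r\le t$, and by (5.6) the contribution is at most $Cq^{t-1}(\rho_t/\rho_{\tilde r})^2$. For $t\le r$ this is at most $Cq^{t-1}$. For $r<t\le j$ we have $\tilde r=r$, because $r>j-m$, and the contribution is at most $Cq^{r-1}q^{r-t}$. Summing over $t$ we obtain

$$\frac{\partial^2H}{\partial x_i^2}(z)\le-2q^r+Cq^{r-1}\le-3$$

when $q$ is larger than an absolute constant. □

## References

1. L. Bungart, Piecewise smooth approximations to q-plurisubharmonic functions, Pacific J. Math. 142, 227-244, 1990.
2. M. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27, 1-67, 1992.
3. K. Diederich and J. E. Fornæss, Smoothing q-convex functions and vanishing theorems, Invent. Math. 82, 291-305, 1985.
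4. L. Evans and R. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
5. T. Frankel, Manifolds with positive curvature, Pacific J. Math. 11, 165-174, 1961.
6. M. Gromov, *Partial Differential Relations*, Springer Verlag, 1986.
7. A. Guerra and R. Tione, Constancy of the index for gradient mappings, preprint, 2025.
8. F. R. Harvey and H. B. Lawson, Dirichlet duality and the nonlinear Dirichlet problem, Comm. Pure Appl. Math. 62, 396-443, 2009.
9. H. Hofer, A note on the topological degree at a critical point of mountain pass type, Proc. Amer. Math. Soc. 90, 309-315, 1984.
10. A. Lewis and C. H. J. Pang, Level set methods for finding critical points of mountain pass type, Nonlinear Anal. 74, 4058-4082, 2011.
11. W. F. Mascarenhas, A Mountain Pass Lemma and its implications regarding the uniqueness of constrained minimizers, Optimization 60, 2011.
12. J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60, 383-396, 1954.
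13. V. Šverák, On regularity for the Monge-Ampère equation without convexity assumptions, preprint, Heriot-Watt University, 1991.
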